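# A Factorial Lower Bound for Global Best Ant Colony Optimization on Random Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

Abstract—**The convergence proof of Stützle and Dorigo gives its best bound when the ants ignore the pheromone, a fact they attribute to worst-case analysis. We show that it also reflects typical behavior. We consider the quadratic assignment problem in Lawler's form, with n items and independent uniform costs from a fixed integer range. We prove that any algorithm that learns only from strict improvements of its best solution needs, with high probability, at least $n!/C^n$ evaluations to find an optimal solution. For the algorithm $\mathrm{ACO}_{gb,\tau_{min}}$, without heuristic information or local search and under mild conditions on its parameters, we determine the running time up to a factor $C^n$. With the customary trail ratio of order $n^2$ it is $n!\,(\Theta(\ln n))^n$, which is superexponentially worse than uniform random sampling. On the semi-assignment version of the problem, the bound of the convergence proof, refined to account for evaporation, is attained up to a constant factor per construction step.**

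Keywords: Ant colony optimization, ACO algorithms, convergence speed, lower bounds, quadratic assignment problem, random instances, black-box complexity.

## I. Introduction

Ant colony optimization (ACO) algorithms build solutions by random choices that are biased by pheromone trails. Following Gutjahr's first convergence result [12], Stützle and Dorigo [21] proved that an ACO algorithm whose trails stay between limits $\tau_{min}>0$ and $\tau_{max}$ eventually finds an optimal solution. Their proof bounds the probability of each choice from below, and the bound is best when $\tau_{min}=\tau_{max}$, that is, for blind search. They ascribe this to the worst-case nature of the argument, and point to experiments in which the pheromone speeds up convergence to an optimum [21, Section IV-A and footnote 10].

It is thus natural to hope for a much better theorem on typical instances. The lower bounds that we know of do not exclude one. Those for ACO algorithms [16], [18], [19], and those of Doerr and Lengler [6] for all elitist algorithms with bounded memory, concern specially structured objective functions.

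In this paper we show that no such theorem holds for the *global best* update on the quadratic assignment problem (QAP), one of the two benchmark problems named in [21]. We use Lawler's general form [17] with independent, uniform, bounded integer costs. Our ACO algorithms use neither heuristic information nor local search. With probability tending to one, the following holds.

- Every algorithm that learns only from strict improvements needs $n!/C^n$ evaluations, whatever its memory and computing power. This covers all parameter settings of $\mathrm{ACO}_{gb,\tau_{min}}$, of Ant Colony System (ACS), and of $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System ($\mathcal{MM}$AS) with global best update.
- Let $r=(\tau_{max}/\tau_{min})^\alpha$ be polynomially bounded. Under the mild conditions of Section II, $\mathrm{ACO}_{gb,\tau_{min}}$ needs $(\Theta(n\ln(2+r/n)))^n$ evaluations. If items may share a location, it needs $(\Theta(n+r))^n$.
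- For $r=\Theta(n^2)$, with polynomially many ants and an evaporation rate that is at least inverse polynomial, the same algorithm obtains 49% of the optimal improvement over an average solution in polynomial time. Blind search needs $n^{\Omega(n)}$ evaluations for this.

Hence, within a single run, the pheromone first saves and then loses a superexponential factor.

Section II defines the problems and the algorithms, and Section III contains the proofs. Section IV discusses the results and their relation to earlier work. Section V examines which ACO algorithms are covered, and Section VI concludes.

## II. The problem and the algorithms

There are $n$ items and $n$ locations, both indexed by $[n]=\{1,\dots,n\}$. An instance is described as follows.

- A *component* $e=(i,a)$ places item $i$ on location $a$.
- Each unordered pair of components with different items has a cost $c(e,e')$. The costs are independent and uniform on $\{0,\dots,D\}$, where $D\ge1$ is fixed.
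- A map $s:[n]\to[n]$ is identified with its set of $n$ components. Its cost $f(s)$ is the sum of the costs of its $\binom n2$ pairs.
- In the QAP, the set $\mathcal S$ of solutions consists of the permutations. In the *quadratic semi-assignment problem* (QSAP) it consists of all maps.

Statements refer to both problems unless one is named. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. We always assume that $n$ is large.

All solutions of such instances have nearly the same cost (compare [10]). We therefore measure progress from the mean $\mu=\binom n2D/2$ and call
$$\frac{\mu-f(s)}{\mu-f(s^*)}$$
the *quality* of $s$, where $s^*$ is a solution of minimum cost.

The algorithm $\mathrm{ACO}_{gb,\tau_{min}}$ [21] keeps a trail $\tau(i,a)$ for each component, as is usual for assignment problems [22]. Initially all trails equal $\tau_0$, and the best-so-far solution $\hat s$ is chosen independently of the costs. In each iteration, each of $m$ ants runs the first procedure below, and then the second is run once.

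ANT_SOLUTION_CONSTRUCTION

- Take the items in a uniformly random order.
- Place each item $i$ on a feasible location $a$ with probability proportional to $\tau(i,a)^\alpha$. In the QAP the unoccupied locations are feasible. In the QSAP all are.

PHEROMONE_UPDATE

- Multiply all trails by $1-\rho$, where $0<\rho<1$.
- If the best solution of the iteration is strictly better than $\hat s$, it replaces $\hat s$. Ties between ants go to the first ant.
- Add $g(\hat s)$, a function of $f(\hat s)$, to the trails of $\hat s$.
- Raise every trail below $\tau_{min}$ to $\tau_{min}$.

Theorems 2 and 3 use the following *standing conditions*. The exponent $\alpha>0$ is fixed, and $g$ takes values in an interval $[\bar g/2,\bar g]$, as the usual choice $g=1/f$ does w.h.p. With $\tau_{max}=\bar g/\rho$, we require
$$0<\tau_{min}\le\tau_0\le\tau_{max},\qquad r=(\tau_{max}/\tau_{min})^\alpha\le n^{O(1)},\qquad m/\rho\le n^{n/2}.$$

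Theorem 1 needs none of these conditions and applies to a much larger class. In a sequence of evaluated solutions, a *record* is a solution that is strictly better than all earlier ones. The first solution is a record. A *record-driven algorithm* repeats the following steps.

RECORD_DRIVEN_SEARCH

- Choose a solution as an arbitrary function of a random seed and of all earlier answers.
- Learn whether it is a record.
- If it is, learn the individual costs of all its $\binom n2$ pairs.

When its ants are evaluated one after the other, $\mathrm{ACO}_{gb,\tau_{min}}$ is record-driven. Time is measured in evaluations.

## III. Proof of the bounds

The idea is that a run has few records, and that the other evaluations can only make a solution less likely to be good. We show that so few records cannot lead gradually to an optimum. At some point the algorithm must guess almost all of a near-optimal solution at once.

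We first normalize the costs. Let $\sigma^2$ be their variance, and put
$$H=n\ln n,\qquad h=\frac{H}{\binom n2}=\frac{2\ln n}{n-1},\qquad \lambda=\sqrt{2h},\qquad X=\frac{D/2-c}{\sigma},\qquad Y=\lambda X .$$
For a set $A$ of pairs of items, let $G_A(s)$ be the sum of $Y$ over the corresponding pairs of components of $s$, and let $w(A)=h|A|$. Write $\langle V\rangle$ for the set of pairs inside $V\subseteq[n]$, and $G=G_{\langle[n]\rangle}$. Then $G(s)$ is a fixed positive multiple of $\mu-f(s)$. If $|V|=qn$, then $w(\langle V\rangle)\le q^2H$, and the pairs that meet $V$ have weight at most $2|V|\ln n$.

The product formula for the hyperbolic sine gives
$$E e^{t(c-D/2)}=\prod_{k\ge1,\ (D+1)\nmid k}\Big(1+\frac{(D+1)^2t^2}{4\pi^2k^2}\Big)\le e^{\sigma^2t^2/2}.$$
Hence $Ee^{tY}\le e^{t^2h}$ for all real $t$. For distinct variables $Y_j$ and $y\ge0$ it follows that
$$\Pr\Big(\sum a_jY_j\ge y\Big)\le e^{-y^2/(4v)}\quad\text{whenever } h\sum a_j^2\le v. \tag{1}$$
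If $s$ and $s'$ agree on $qn$ items and $\beta\ge0$, applying (1) to $G(s)+G(s')$ gives
$$\Pr\big(G(s)\ge2\beta H,\ G(s')\ge2\beta H\big)\le\exp\Big(-\frac{2\beta^2H}{1+q^2}\Big). \tag{2}$$

### A. Properties of a random instance

*Proposition 1:* W.h.p., $G(s^*)\ge2H-7n$ and $|G(s)|\le2H+n$ for all $s$. In that case no run has more than $K=n^{3/2}\ln n$ records.

*Proof:* The bound on $|G|$ follows from (1) and a union bound over at most $e^H$ solutions. Since costs are integers, each new record increases $G$ by at least $\lambda/\sigma$. This allows $O(n^{3/2}\sqrt{\ln n})$ records.

For the lower bound it suffices to consider permutations. Put $\beta=1-3/\ln n$, so that $2\beta H=2H-6n$. Fix $s$ and tilt each term of $G(s)$ by the factor $e^{tY}$, with $t=\beta+n^{-1/3}$. As $X$ is bounded and symmetric, $\ln Ee^{tY}=t^2h+O(h^2)$. The tilted sum has mean $2tH+O(\ln^2n)$ and variance $O(H)$, so it lies in $[2\beta H,\,2\beta H+4n^{-1/3}H]$ with probability at least $1/2$. Undoing the tilt gives
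$$\Pr(G(s)\ge2\beta H)\ge\exp\big(-\beta^2H-O(n^{2/3}\ln n)\big).$$

Let $J$ count the permutations with $G\ge2\beta H$. At most a fraction $1/k!$ of all permutations agree with a given one on exactly $k=qn$ items. By (2),
$$\frac{EJ^2}{(EJ)^2}\le e^{O(n^{2/3}\ln n)}\sum_{k=0}^n\frac{e^{a_k}}{k!},\qquad a_k=\frac{2\beta^2Hq^2}{1+q^2}\le \beta^2k\ln n.$$
For $k\le n^{2/3}$ we have $a_k\le n^{2/3}\ln n$. For $n^{2/3}<k\le n/4$ we have $a_k\le\frac k2\ln n$, and for $k>n/4$ we have $a_k\le k(\ln n-3)$. In the last two ranges, $a_k\le k\ln(k/e)\le\ln k!$. Therefore $\Pr(J>0)\ge\exp(-O(n^{2/3}\ln n))$.

Talagrand's inequality [23] states that a convex $\ell$-Lipschitz function of independent, uniformly bounded variables deviates from its median by at least $y$ with probability at most $4\exp(-\Omega(y^2/\ell^2))$. As a function of the variables $X$, the maximum of $G$ is convex and $\sqrt{2H}$-Lipschitz. A deviation of $n/2$ thus has probability $\exp(-\Omega(n/\ln n))$. So the median is at least $2H-6.5n$, and w.h.p. the maximum is at least $2H-7n$. ■

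Fix $\kappa$ with $7n\le\kappa\le10^{-9}H$, and call $s$ *good* if $G(s)\ge2H-\kappa$. Call a set of pairs *simple* if it has the form $\langle V\rangle\setminus\langle V'\rangle$ with $V'\subseteq V$. The value of a good solution is spread evenly over such sets.

*Proposition 2:* W.h.p. there are at most $e^{2\kappa}$ good solutions, and every good $s$ and simple $A$ satisfy
$$|G_A(s)-2w(A)|\le3\sqrt{\kappa\, w(A)}. \tag{3}$$
In particular, $G_A(s)\le3w(A)+3\kappa$.

*Proof:* Since $Ee^{G(s)}\le e^H$, the expected number of good solutions is at most $e^\kappa$. Let $w=w(A)>0$. For real $t$,
$$E\exp\big(G(s)+t(G_A(s)-2w)\big)\le e^{H+t^2w}.$$
Taking $t=\pm\frac32\sqrt{\kappa/w}$ shows that $s$ is good and violates (3) with probability at most $2\exp(-H+\kappa-9\kappa/4)$. There are at most $3^ne^H$ pairs $(A,s)$. ■

Next we show that no small partial solution interacts unusually well with the remaining items. Put $\delta=10^{-5}$, and let $\partial V$ be the set of pairs with exactly one item in $V$.

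*Proposition 3:* W.h.p., for every set $V$ of $k\le\delta n$ items and every assignment $z$ of locations to $V$,
$$\sum_{s\supseteq z}e^{G_{\partial V}(s)}\le\exp\big(H-0.999\,k\ln n+w(\partial V)+2n\big). \tag{4}$$

*Proof:* For each of the $n(n-k)$ components $e$ whose item is outside $V$, put $\xi_e=\sum_{e'\in z}Y(e,e')$. These variables are independent, $Ee^{t\xi_e}\le e^{t^2hk}$, and $hk\le3\delta\ln n$. Let $\xi_e^+=\xi_e$ if $\xi_e>\frac12\ln n$, and $\xi_e^+=0$ otherwise. Then
$$Ee^{1000\xi_e^+}\le1+n^{-500}Ee^{2000\xi_e}\le1+n^{-380}.$$
Hence $\sum_e\xi_e^+\le(k\ln n+n)/1000$, except with probability at most $2n^{-k}e^{-n}$.

The variables $\exp(\xi_e-\xi_e^+)$ lie in $[0,\sqrt n]$ and have mean at most $e^{hk}$. By Chernoff's bound their sum is at most $3n(n-k)e^{hk}$, except with probability at most $\exp(-n^{3/2}/2)$. Both failure probabilities sum to $o(1)$ over all $(V,z)$.

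When both estimates hold, the inequality of arithmetic and geometric means bounds the left side of (4) by
$$\prod_{j\notin V}\sum_{a}e^{\xi_{(j,a)}}\le \exp\Big(\sum_e\xi_e^+\Big)\big(3ne^{hk}\big)^{n-k}.$$
This gives (4), because $w(\partial V)=hk(n-k)$. ■

Given solutions $x^1,\dots,x^t$, call a pair of components *seen* if one of these solutions contains it. Let $W$ be the symmetric matrix that equals $X$ on seen pairs and 0 elsewhere. For a set $Z$ of components, let $W(Z)$ be the sum of $W$ over the unordered pairs in $Z$. The next proposition confines all useful information in $W$ to a few small sets, which we call *containers*.

*Proposition 4:* W.h.p., for every sequence $x^1,\dots,x^t$ with $1\le t\le K$, there is a family $\mathcal K$ of at most $e^n$ sets of components with the following properties. Each member contains $x^t$ and has size at most $n^{1.99}$. For every solution $s$, some $\Gamma\in\mathcal K$ satisfies
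$$|W(Z)|\le n^{1.49}\quad\text{for all }Z\subseteq s\setminus\Gamma. \tag{5}$$

*Proof:* For sets $B,B'$ of components, let $\nu(B,B')$ be the number of ordered seen pairs in $B\times B'$. By (1), the inequality
$$\Big|\sum_{e\in B,\,e'\in B'}W(e,e')\Big|\le n^{1.26}\sqrt{\nu(B,B')} \tag{6}$$
fails with probability at most $2\exp(-n^{2.52}/4)$. There are $\exp(O(n^{2.5}\ln^2n))$ choices of the sequence and of $B,B'$. So w.h.p. (6) holds for all of them. We assume this and fix the sequence.

Call a component *heavy* if it lies in more than $\Delta=n^{1.52}$ seen pairs, and *light* otherwise. At most $Kn^2/\Delta=n^{1.98}\ln n$ components are heavy. Let $M$ be $W$ with the heavy rows and columns set to zero, and let $R$ be the 0–1 matrix of seen pairs of light components.

Consider the sum $\sum_{e''}\big|\sum_{e'}M(e,e')M(e',e'')\big|$ for a light $e$. Split the at most $\Delta$ light neighbors $e'$ of $e$ according to the value of $M(e,e')$. Split the light $e''$ according to the sign of the inner sum. This yields at most $2(D+1)$ sums of the form (6), each with $\nu\le\Delta^2$, so the total is $O(n^{1.26}\Delta)$. With absolute values taken entrywise, the symmetric nonnegative matrix
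$$Q=R+n^{-1.26}\,|M^2|$$
therefore has row sums $O(n^{1.52})$. Its entries are $O(n^{0.26})$.

Put $p=n^{-0.1}$, and call a set of components *short* if it has at most $2n^{0.9}$ elements. For short $I$ define
$$\Gamma'(I)=\{e:(Q\mathbf 1_I)(e)\ge pn^{0.55}/2\},\qquad \Gamma''(I)=\{e:|(M\mathbf 1_I)(e)|\ge pn^{0.46}\}.$$
The row sums give $|\Gamma'(I)|=O(n^{1.97})$. Form all unions of $x^t$, the heavy components, one short set, one set $\Gamma'(I)$, and at most $2n^{0.07}$ sets of the form $\Gamma''(I)$. Let $\mathcal K$ consist of those of size at most $n^{1.99}$. Then $|\mathcal K|\le\exp(O(n^{0.97}\ln n))\le e^n$. For a given $s$ we find $\Gamma$ in two steps.

First, call $e\in s$ *crowded* if $(Q\mathbf 1_s)(e)>n^{0.55}$. Form $I$ by keeping each element of $s$ independently with probability $p$. By Chebyshev's inequality, a crowded component lies outside $\Gamma'(I)$ with probability $O(n^{0.26}/(pn^{0.55}))=O(n^{-0.19})$. So for some outcome both $I$ and the set of missed crowded components are short. Put that set, $\Gamma'(I)$, $x^t$ and the heavy components into $\Gamma$.

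Second, suppose that some $Z\subseteq s\setminus\Gamma$ violates (5), and let $\varphi=M\mathbf 1_Z$. The elements of $Z$ are light and not crowded. Thus $|\varphi|=O(n^{0.55})$ on $Z$, and $\sum_{e\in Z}\varphi(e)=2W(Z)$. It follows that at least $n^{0.93}$ elements of $Z$ have $|\varphi(e)|\ge2n^{0.46}$.

Form $I$ by keeping each element of $Z$ with probability $p$. For $e\in Z$ the variable $(M\mathbf 1_I)(e)$ has mean $p\varphi(e)$ and variance $O(pn^{0.55})$. So each of the elements just found lies in $\Gamma''(I)$ with probability $1-O(n^{-0.27})$. Moreover,
$$E\|M\mathbf 1_I\|_2^2\le O(pn\Delta)+p^2n^{1.26}\sum_{e\in Z}(Q\mathbf 1_Z)(e)=O(p^2n^{2.81}),$$
whence $E|\Gamma''(I)|=O(n^{1.89})$. Hence for some short $I$ the set $\Gamma''(I)$ has size at most $n^{1.9}$ and contains at least $n^{0.93}/2$ elements of $Z$. Add it to $\Gamma$.

The second step can be repeated at most $2n^{0.07}$ times. When it no longer applies, (5) holds and $|\Gamma|\le n^{1.98}\ln n+O(n^{1.97})$, so $\Gamma\in\mathcal K$. ■

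### B. The lower bound for record-driven algorithms

Fix a record-driven algorithm. A *history* consists of the seed and all answers up to some evaluation. From now on, a pair is seen if a record of the history contains it. The *seen part* of $G_A(s)$ is the sum of its terms on seen pairs.

*Proposition 5:* Given a history, if the seen part of $G_A(s)$ is at most $n$, then
$$\Pr(G_A(s)\ge y\mid\text{history})\le\exp(w(A)+n-y). \tag{7}$$
This remains true if we also condition on a set of costs, determined by the history, that do not occur in $G_A(s)$.

*Proof:* Given the seed, the history occurs exactly when the seen pairs have the reported costs and each non-record $x$ satisfies $G(x)\le G(x')$, where $x'$ is the last record before $x$. The values $G(x')$ are known. So the remaining variables $X$ have their product distribution conditioned on a decreasing event, and this stays true when some of them are fixed.

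By Harris's inequality [14], conditioning a product distribution on a decreasing event cannot raise the expectation of an increasing function. The conditional expectation of $e^{G_A(s)}$ is therefore at most $e^{n+w(A)}$, and Markov's inequality gives (7). ■

Let $\mathcal E$ be the event that the conclusions of Propositions 1–4 hold. We consider only histories that can occur on $\mathcal E$, since the others contribute nothing below.

After $t$ records, choose a family $\mathcal K_t$ and containers $\Gamma_t(s)\in\mathcal K_t$ as in Proposition 4. The required properties involve only these records and their costs, so the choice can be made as a function of them. Put $\mathcal K_0=\{\emptyset\}$. Let $U_t(s)$ be the set of items $i$ with $(i,s(i))\in\Gamma_t(s)$, and put
$$u=\lceil1000\kappa/\ln n\rceil\le\delta n/2 .$$
We say that $s$ is *hidden* after $t$ records if $|U_{t'}(s)|<u$ for all $t'\le t$. Initially every solution is hidden. A hidden solution agrees with each record on fewer than $u$ items.

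*Proposition 6:* There is a constant $c_1$ such that, with $d=c_1\kappa/\ln n$, the following holds.

(i) If $s$ is hidden after a history, then $\Pr(\mathcal E,\ s\text{ is good}\mid\text{history})\le e^{-H+6005\kappa}$.

(ii) With probability at most $e^{-\kappa}$, $\mathcal E$ holds and some good solution ceases to be hidden at a record that differs from it on at least $d$ items.

*Proof:* We use repeatedly that $2\lambda n^{1.49}\le n$.

(i) Let $t$ be the number of records, and $A=\langle[n]\setminus U_t(s)\rangle$. By (5), the seen part of $G_A(s)$ is at most $n$. The complement of $A$ is simple and has weight at most $2000\kappa$. If $\mathcal E$ holds and $s$ is good, Proposition 2 gives $G_A(s)\ge2H-6004\kappa$. Now apply (7).

(ii) Condition on the history up to and including the $t$-th record. This determines which solutions $s$ cease to be hidden at that record. They satisfy $|U_{t-1}(s)|<u\le|U_t(s)|$. Let $F\subseteq U_t(s)$ be the set of items on which $s$ agrees with the record. Every pair of $s$ that the record newly reveals has both items in $F$.

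*Case 1: $|F|\le\delta n/2$.* Choose $V$ with
$$U_{t-1}(s)\cup F\subseteq V\subseteq U_{t-1}(s)\cup U_t(s),\qquad u\le k=|V|\le\delta n .$$
Put $y=k\ln n\ge1000\kappa$, and let $z$ be the restriction of $s$ to $V$. Then $z$ lies in the union of a member of $\mathcal K_{t-1}$ and a member of $\mathcal K_t$. Using $n^k/k!\le e^n$, the number of possible $z$ of size $k$ is at most
$$e^{2n}(2n^{1.99})^k/k!\le e^{4n+0.99y}. \tag{8}$$

Let $A=\langle[n]\setminus V\rangle$. The seen part of $G_A(s)$ is the same as after $t-1$ records, so it is at most $n$ by (5). Also $w(\langle V\rangle)\le\delta y$. If $\mathcal E$ holds and $s$ is good, Proposition 2 therefore gives
$$G_A(s)\ge2H-4\kappa-3\delta y-G_{\partial V}(s).$$

Fix $z$, and condition further on all costs that involve a component of $z$. These costs determine $G_{\partial V}(s)$ for every $s\supseteq z$, and they do not occur in $G_A(s)$. If (4) fails for $z$, so does $\mathcal E$. Otherwise we sum (7) over the solutions $s\supseteq z$ under consideration. By (4) and $w(A)+w(\partial V)\le H$, the sum is at most
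$$e^{w(A)+n-2H+4\kappa+3\delta y}\sum_{s\supseteq z}e^{G_{\partial V}(s)}\le e^{-0.998y+3n+4\kappa}.$$
Multiplying by (8) gives at most $e^{-0.008y+5\kappa}\le e^{-3\kappa}$ for each $k$.

*Case 2: $|F|=qn>\delta n/2$ and $n-|F|\ge d$.* Put $y=(1-q)H\ge c_1\kappa$. At most $2^ne^y$ solutions have this value of $|F|$. Let $V=[n]\setminus U_{t-1}(s)$ and $A=\langle V\rangle\setminus\langle V\cap F\rangle$. Then
$$(1+q)y-2000\kappa\le w(A)\le2y .$$
Again the seen part of $G_A(s)$ is the same as after $t-1$ records. It is at most $n$, by two applications of (5). If $\mathcal E$ holds and $s$ is good, (3) gives $G_A(s)\ge2w(A)-3\sqrt{2\kappa y}$. By (7), the total probability for this value of $|F|$ is at most
$$\exp\big(-\delta y/2+3\sqrt{2\kappa y}+2001\kappa\big).$$
This is at most $e^{-3\kappa}$ if $c_1$ is large enough.

Summing over $t$, $k$ and $|F|$ gives at most $2nKe^{-3\kappa}\le e^{-\kappa}$. ■

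Call an evaluation a *leap* if the evaluated solution differs on fewer than $d$ items from a good solution that was hidden just before. At most $2^ne^{c_1\kappa}$ solutions are that close to a given one. By Proposition 6(i) there is a constant $c_2$ with
$$\Pr(\mathcal E,\text{ the next evaluation is a leap}\mid\text{history})\le e^{-H+c_2\kappa}. \tag{9}$$

*Theorem 1:* There is a constant $C$ with the following property. Let $\epsilon=\epsilon(n)\in[0,1]$ and $\kappa=7n+2\epsilon n\ln n$. There is an event $\mathcal E$, which depends only on the instance and holds w.h.p., such that for every record-driven algorithm and every $T\ge1$,
$$\Pr(\mathcal E,\text{ one of the first $T$ solutions has quality at least }1-\epsilon)\le e^{-\kappa}+T\,n^{-n}e^{C\kappa}.$$

*Proof:* Take $C=\max\{c_2,10^9\}$. The claim is trivial if $\kappa>10^{-9}H$. Otherwise, on $\mathcal E$ every solution of quality at least $1-\epsilon$ is good. The first good solution to be evaluated is a record, and afterwards it is not hidden. So it ceased to be hidden at that record or at an earlier one. Outside the event of Proposition 6(ii), the record at which this happened was a leap. Sum (9) over the first $T$ evaluations. ■

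*Corollary 1:* There are constants $C'$ and $\epsilon_0>0$ such that every record-driven algorithm w.h.p. needs at least $n!/C'^{\,n}$ evaluations to find an optimal solution. If independent restarts are allowed, it w.h.p. needs at least $n^{\epsilon_0n}$ evaluations in total.

*Proof:* For the first claim take $\epsilon=0$. For the second take $\epsilon=\epsilon_0$ so small that $C\kappa\le H/2$. Apply Theorem 1, with the same event $\mathcal E$, to each of at most $n^{\epsilon_0n}$ runs of length at most $n^{\epsilon_0n}$. ■

### C. The running time of $\mathrm{ACO}_{gb,\tau_{min}}$

We now assume the standing conditions and take $\kappa=7n$, so that $u$ and $d$ are $O(n/\ln n)$. Put $\theta=1+r/n$, $L=1+\ln\theta$, and
$$b=\begin{cases}nL&\text{for the QAP,}\\ n+r&\text{for the QSAP.}\end{cases}$$

The trails always lie in $[\tau_{min},\tau_{max}]$. Let $t_0=\lceil(1+\ln(\tau_{max}/\tau_{min}))/\rho\rceil$. After $t_0$ updates with the same $\hat s$, the trails outside $\hat s$ equal $\tau_{min}$, and those on $\hat s$ are at least $(1-1/e)\tau_{max}/2\ge\tau_{max}/4$. This is the argument of [21, Proposition 4], which is also standard in running time analyses [13], [19].

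Call an ant *calm* if no record has occurred earlier in its iteration or in the preceding $t_0$ iterations. The initial solution counts as iteration 0. In a run with at most $K$ records, all evaluations except at most
$$1+Km(t_0+1)\le n^{0.6n} \tag{10}$$
are made by calm ants. For item $i$, a calm ant gives location $\hat s(i)$ a weight $\omega_i$ with $\max\{1,4^{-\alpha}r\}\le\omega_i\le r$, and every other location the weight 1.

For permutations $x$ and $s$, let $\mathrm{cyc}(x,s)$ be the number of cycles of $x^{-1}s$ of length at least two.

*Proposition 7:* Let $P(x)$ be the probability that a calm ant constructs $x$.

(i) If $x$ agrees with $\hat s$ on $O(n/\ln n)$ items, then $P(x)\le e^{O(n)}b^{-n}$.

(ii) In the QSAP, $P(x)\ge b^{-n}$ for all $x$. In the QAP, $P(x)\ge e^{-O(n)}b^{-n}$ if $\mathrm{cyc}(x,\hat s)=O(n/\ln n)$.

*Proof:* In the QSAP every choice has probability at least $1/b$, and every deviation from $\hat s$ has probability $O(1/b)$. Both claims follow, since $b\le n^{O(1)}$.

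In the QAP, let $\pi=x^{-1}\hat s$. Call an item $i$ with $\pi(i)\ne i$ an *ascent* if it is placed before $\pi(i)$. During the construction of $x$, this says exactly that $\hat s(i)$ is still free when $i$ is placed. With $k$ free locations, the required choice has probability

- $1/(k-1+\omega_i)$ at an ascent,
- $1/k$ at any other item with $\pi(i)\neq i$,
- at least $1/k$ at a fixed point of $\pi$.

(i) We have $k/(k-1+\omega_i)\le n/(n-1+\omega_i)=O(1/\theta)$. Bound the factor of each fixed point by $n/k$. Then $P(x)\le e^{O(n)}E\theta^{-a}/n!$, where $a$ is the number of ascents.

Fix a possible set of ascents. It meets every nontrivial cycle. Cutting the cycles after each ascent gives disjoint paths with $\ell_1,\dots,\ell_a$ items. The items of each path must be placed in reverse order, which has probability $\prod_j1/\ell_j!$. From $L^\ell/\ell!\le e^L=e\theta$ we get $\theta^{-1}/\ell!\le eL^{-\ell}$. Since $\sum_j\ell_j=n-O(n/\ln n)$ and $L=O(\ln n)$, summing over at most $2^n$ sets gives $E\theta^{-a}\le e^{O(n)}L^{-n}$.

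(ii) Cut the nontrivial cycles into $a'\le\mathrm{cyc}(x,\hat s)+n/L$ paths with at most $\lceil L\rceil$ items each. With probability at least $\lceil L\rceil^{-n}$, every path is placed in reverse order, and then there are at most $a'$ ascents. Thus $P(x)\ge(n\lceil L\rceil)^{-n}\theta^{-a'}$, and $\theta^{a'}=e^{O(n)}$. ■

*Proposition 8:* In the QAP, w.h.p. every record $x$ and every good $s$ satisfy $\mathrm{cyc}(x,s)=O(n/\ln n)$.

*Proof:* Let $j=\lceil c_4n/\ln n\rceil$, with a constant $c_4$ to be chosen last. The sum of $n^{\text{number of cycles}}$ over the permutations of $k$ points is $n(n+1)\cdots(n+k-1)\le(2n)^k$. So for a given $x$, at most
$$4^nn^{k-j} \tag{11}$$
permutations $s$ differ from $x$ on exactly $k$ items and have $\mathrm{cyc}(x,s)\ge j$.

Consider first solutions $s$ that are hidden just after the record $x$. By (11) and Proposition 6(i), the probability that $\mathcal E$ holds and such an $s$ is good with $\mathrm{cyc}(x,s)\ge j$ is at most $K(n+1)4^ne^{6005\kappa-c_4n}$. This is $o(1)$ for large $c_4$.

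If a good $s$ is not hidden, then by Proposition 6(ii) we may assume that $x$ or an earlier record differs from $s$ on fewer than $d$ items. For any fixed $s$ and $x'$ that are this close, $Ee^{2G(s)-G(x')}\le e^{H+8c_1\kappa}$. Hence
$$\Pr\big(s\text{ is good},\ G(s)-G(x')\ge y\big)\le e^{-H+(8c_1+1)\kappa-y}.$$
There are $e^{H+O(n)}$ such pairs. So there is a constant $c_3\ge7$ such that, w.h.p., every solution this close to a good one has $G\ge2H-c_3n$. Since records improve, both $x$ and $s$ then have $G\ge2H-c_3n$.

Finally, $2/(1+q^2)\ge2-q$ on $[0,1]$. By (2), two fixed permutations that differ on $k$ items both reach this level with probability at most $e^{-H+2c_3n}n^{-k}$. By (11), the expected number of such pairs with $\mathrm{cyc}\ge j$ is at most $(n+1)4^ne^{(2c_3-c_4)n}$. This is again $o(1)$ for large $c_4$. ■

*Theorem 2:* Let $T^*$ be the number of evaluations until $\mathrm{ACO}_{gb,\tau_{min}}$ finds an optimal solution. Under the standing conditions there is a constant $C$ such that w.h.p.
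$$(b/C)^n\le T^*\le(Cb)^n,$$
where $b=n(1+\ln(1+r/n))$ for the QAP and $b=n+r$ for the QSAP.

*Proof:* As in the proof of Theorem 1, w.h.p. a leap occurs no later than $T^*$. By (9) and (10), w.h.p. only calm ants make leaps.

A solution with which a calm ant leaps is within distance $d$ of a good solution. On $\mathcal E$ there are only $e^{O(n)}$ such solutions. It also agrees with $\hat s$, the last record, on fewer than $u+d$ items. Given an instance in $\mathcal E$ and the past constructions, Proposition 7(i) shows that a calm ant leaps with probability at most $e^{O(n)}b^{-n}$. A union bound over the evaluations proves the lower bound.

For the upper bound, note that $s^*$ is good on $\mathcal E$. By Propositions 7(ii) and 8, w.h.p. every calm ant of the run has conditional probability at least $p_0=e^{-O(n)}b^{-n}$ of constructing $s^*$. With (10), this gives $T^*\le n^{0.6n}+\lceil n/p_0\rceil$ w.h.p. ■

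The last theorem shows that the same bias is very useful far from the optimum.

*Theorem 3:* Consider the QAP under the standing conditions, with $r=\Theta(n^2)$ and $m/\rho\le n^{O(1)}$. Fix $0<\gamma<1/2$. W.h.p., $\mathrm{ACO}_{gb,\tau_{min}}$ reaches quality $\gamma$ within $n^{O(1)}$ evaluations, while uniform sampling needs at least $n^{(\gamma^2-o(1))n}$.

*Proof:* The claim on uniform sampling follows from (1) and Proposition 1.

Fix $\gamma<\gamma'<1/2$ and a small $\zeta>0$. For a permutation $s$, let $\phi_i$ be the sum of the terms of $G(s)$ that involve item $i$, so that $\sum_i\phi_i=2G(s)$. Exchanging the locations of $i$ and $j$ changes $G$ by $\psi_{ij}-\phi_i-\phi_j+O(\lambda)$, where
$$\psi_{ij}=\sum_{l\ne i,j}\Big[Y\big((i,s(j)),(l,s(l))\big)+Y\big((j,s(i)),(l,s(l))\big)\Big].$$
The $\psi_{ij}$ with $i<j$ are independent and have variance $(8+o(1))\ln n$.

By Cramér's theorem [20, Chapter VIII], a standardized sum of $k$ bounded i.i.d. variables exceeds $y$ with probability $e^{-(1+o(1))y^2/2}$ when $y\to\infty$ and $y=o(\sqrt k)$. Thus $\psi_{ij}\ge8\gamma'\ln n+1$ with probability $n^{-4\gamma'^2+o(1)}$. A given set of at least $\zeta n$ items contains no such pair with probability at most $\exp(-n^{2-4\gamma'^2-o(1)})$. As $4\gamma'^2<1$, w.h.p. this happens for no $s$ and no such set.

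By (1) with $v=4\zeta H$, w.h.p. we also have $\sum_{i\in V}\phi_i\ge-6\sqrt\zeta H$ for every $s$ and every $V$ with $|V|\le\zeta n$.

Suppose no exchange improves $s$. Then fewer than $\zeta n$ items have $\phi_i<4\gamma'\ln n$, and so
$$2G(s)\ge4\gamma'(1-\zeta)H-6\sqrt\zeta H.$$
For small $\zeta$, Proposition 1 shows that $s$ has quality at least $\gamma$.

A calm ant constructs any given exchange of $\hat s$ with probability at least $(1-O(1/n))^n(n+r)^{-2}=\Omega(n^{-4})$. As there are at most $K$ records, quality $\gamma$ is reached after an expected number $O(Kn^4)$ of calm ants. The left side of (10) is also polynomial, and Markov's inequality finishes the proof. ■

## IV. Discussion

### A. What do the bounds say about the convergence proof?

With $n$ choices per step, Equation 3 of [21] bounds the probability of each choice from below by $1/((n-1)r+1)$. Footnote 7 of that paper observes that evaporation keeps most trails well below $\tau_{max}$. For constant $\rho$, once the initial trails have evaporated, this observation improves the bound to $\Omega(1/(n+r))$ and gives a running time of $(O(n+r))^n$. By Theorem 2, this is the actual running time on almost every QSAP instance. At most a constant factor per step can still be gained.

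In the QAP, the constraints and the random order of the items soften the bias, because the favored location may already be occupied. The loss per step is then of order $1+\ln(1+r/n)$ instead of $1+r/n$. It is still unbounded whenever $r/n\to\infty$.

This is the relevant range. The bound of [21, Corollary 1] on the probability of reproducing a known optimum is here $(r/(r+n-1))^n$. It stays away from zero only if $r=\Omega(n^2)$, and the rule for the trail limits in [22] gives $r=\Theta(n^2)$ for $\alpha=1$. For this ratio, with $m/\rho$ polynomial, the numbers of evaluations compare as follows.

| Target | Uniform sampling | $\mathrm{ACO}_{gb,\tau_{min}}$ |
|---|---|---|
| QAP, quality 0.49 | at least $n^{0.24n}$ | $n^{O(1)}$ |
| QAP, optimum | $(\Theta(n))^n$ | $(\Theta(n\ln n))^n$ |
| QSAP, optimum | $(\Theta(n))^n$ | $(\Theta(n^2))^n$ |

Thus a large advantage over blind search early in a run does not show that the optimum will be found sooner. The results are asymptotic. Our constants are very large, and the bounds give no numerical prediction for instances of benchmark size.

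### B. Relationship to earlier work

The closest general lower bounds are those of Doerr and Lengler [6]. Their elitist algorithms may store only a fixed number of best solutions, and their exponential bounds concern designed function classes, such as functions with two interchangeable peaks. Theorem 1 allows unlimited memory, discloses every cost term of every record, and holds for almost every instance. On the other hand, it does not let the algorithm distinguish a tie from a deterioration, which their model does.

For ACO itself, lower bounds are known on plateaus [19] and on particular traveling salesman instances [16]. Manthey et al. [18] give a general finite-time upper bound for Gutjahr's algorithm with decreasing evaporation, and a $2^{\Omega(\sqrt n)}$ lower bound for a related algorithm on a constructed shortest path instance. We know of no earlier result showing that an ACO algorithm is slower than blind search on almost all instances of a standard problem.

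For random quadratic assignment, Dyer, Frieze and McDiarmid [9] proved superexponential bounds for a class of branch-and-bound methods, and Buhmann et al. [4] studied the free energy of Lawler's form. Du, Gong and Huang [8] found the threshold $\sqrt{8/9}$ for online algorithms in random graph alignment. Such algorithms fix one assignment after another, whereas a record-driven algorithm may revise every assignment for superexponentially many steps.

Several of our tools are borrowed. Proposition 1 uses the second moment method followed by Talagrand's inequality, as in [8]. Stopping a process at an intermediate overlap is familiar from arguments based on the overlap gap property [11]. Describing containers by short subsets goes back to Kleitman and Winston [15] (see also [3]), and estimating linear forms from a small sample of a solution is the method of Arora, Karger and Karpinski [2]. What is new here is the container bound for the signed matrix revealed by the records, and its use with Harris's inequality to force a leap.

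## V. ACO algorithms and the lower bound

### A. Record-driven ACO algorithms

**A.1 $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System.** Suppose that only the global best solution deposits pheromone in $\mathcal{MM}$AS [22]. The adaptive trail limits are functions of $f(\hat s)$. Reinitializations triggered by the trails, or by the time since the last improvement, are functions of the history. So, without heuristic information and local search, Theorem 1 applies. It does so for every schedule of $m$, $\rho$, $\alpha$ and the trail limits.

**A.2 Ant Colony System.** In ACS [7], the pseudo-random-proportional rule and the local pheromone update consult no costs, and the offline update uses only $\hat s$. Assume that $\tau_0$ is fixed in advance or computed from the first solution, and that ties go to the earlier ant. Then, again without heuristic information and local search, Theorem 1 applies for all values of the parameters.

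### B. Features that are not covered

Unlike the convergence theorem of [21], Theorem 1 cannot extend to all update rules of the class $\mathrm{ACO}_{\tau_{min}}$.

To see this, note that the objective functions lie in a space of functions on $\mathcal S$ of dimension $k\le n^4$, and that this space is invariant under a transitive group. For a basis that is orthonormal under the uniform distribution, the sum of the squares is therefore constant and equal to $k$. So every nonzero member $\varphi$ has $\max\varphi^2\le kE\varphi^2$, and is nonzero on at least a fraction $1/k$ of $\mathcal S$. Each uniform sample thus gives a new linear constraint on $f$ with probability at least $1/k$, until $f$ is determined. A rule that sees the cost of every ant learns $f$ from $O(n^8)$ samples w.h.p. It can then compute $s^*$, reinforce it, and, if $r\ge n^2$, have it constructed after polynomially many evaluations. Some restriction on what is learned is therefore necessary.

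Our proofs do not cover the iteration best update, cost-dependent heuristic information, or local search applied to every ant. They also use two features of the model. The independence of the pair costs excludes the Koopmans–Beckmann form of the QAP [5], in which costs are products of flows and distances. The bound on the number of records needs both bounded integer costs and the strict inequality in the update of $\hat s$. In [21] this strict inequality lets the trails settle on one optimum. Here it limits what can be learned before an optimum is found.

## VI. Conclusions

We have studied quadratic assignment and semi-assignment problems with independent, uniform, bounded integer pair costs. On almost every instance, learning only from strict improvements saves at most a factor $C^n$ over blind search. Under the standing conditions, we have determined the running time of $\mathrm{ACO}_{gb,\tau_{min}}$ up to such a factor. It exceeds that of blind search superexponentially whenever $(\tau_{max}/\tau_{min})^\alpha/n\to\infty$, and on the semi-assignment problem it matches the refined bound of the convergence proof. A substantially faster guarantee of optimality on these instances must therefore use information that the best-so-far solutions do not supply.
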